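\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cP{\mathcal{P}}
\def\cD{\mathcal{D}}
\def\I{\mathbf{I}}
\def\KL{\mathrm{KL}}
\def\tX{\tilde X}
\def\tL{\tilde L}

\title{Exactly Structure-Preserving Mixup of Every Order,\\ with Sharp Sample-Size Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixup creates synthetic records by combining pairs of observed ones. Lee, Im and Kim (2025) showed that weights extending beyond $[0,1]$ can preserve the covariance while keeping the mean and variance within each category correct up to a tolerance. We remove the tolerance, the restriction to second moments, and the need to extrapolate. For $d$ continuous variables and any order $p$, a data-dependent tilt of mixup preserves all conditional moments up to order $p$ exactly. If the variables have a density, it never copies a record in a category that has at least $N=\binom{d+p}{p}$ instances, even with weights in $[0,1]$. For such weights and all $d,p\ge2$, no scheme achieves this with $N-1$ instances. For $p\ge4$, any amount of extrapolation lowers the threshold to $N/(d+1)$, up to an additive error $d+O(1)$. Finally, in large samples every bounded weight distribution, including the uniform one, becomes exactly moment-preserving after the pair probabilities are changed by bounded factors.
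\end{abstract}

\section{INTRODUCTION}

Mixup \citep{zhang} forms a new instance as a random weighted average of two observed instances. Like SMOTE \citep{chawla}, it was designed to help train predictors, but it is also a convenient source of synthetic data. In that role it should reproduce the statistics of the original data without reproducing the records.

With the usual weights in $[0,1]$, mixup shrinks the variance. \citet{lee} correct this with the expanded beta (EpBeta) distribution on an interval $[-\epsilon_0,1+\epsilon_1]$. Their main result (Theorems 10 and 11) states that suitable parameters preserve variances and covariances, and that the mean and variance given a categorical variable change by at most constant multiples of a tolerance $\delta$.

This result has three limitations. The weights must leave $[0,1]$, so a synthetic record can violate constraints such as nonnegativity. The tolerance cannot be zero. Higher moments are distorted. No other choice of weight distribution removes any of them, short of copying the data (see Sec.~\ref{sec:indep}).

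We show that all three disappear when the choice of the pair and the weight may depend on the data, and we determine how much data this takes. Write $N=\binom{d+p}{p}$ for the number of moments of order at most $p$ in $d$ variables. Our contributions are the following.

\begin{itemize}
\item We give a mixup scheme that preserves category probabilities and all conditional moments up to any order $p$ with zero error. It mixes across categories. For data with a density, it makes no copies in a category with $N$ instances if the weights lie in $[0,1]$, or with $\lceil N/(d+1)\rceil$ instances (apart from listed exceptions) if they may extrapolate (Theorem~\ref{thm:main}).
\item We prove matching lower bounds for all equal-weight schemes, including those that preserve moments only on average over samples. The first threshold is exact for $d,p\ge2$. The second is optimal up to an additive $d+O(1)$ for $d\ge2$ and $p\ge4$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:threshold}).
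\item We prove that in large samples the weight distribution need not be altered at all. Changing the pair probabilities by factors bounded independently of the sample size is enough (Theorem~\ref{thm:pairs}). Exactness therefore does not require synthetic records that converge to copies.
\end{itemize}

\section{RELATED WORK}

\subsection{Mixup as a Method of Synthesis}

The closest work is \citet{lee}, whose mixing and labeling rules we keep. We know of no later strengthening of their preservation guarantee. Data-dependent mixing is itself common. \citet{bouniot} adapt the weight distribution to the similarity of the pair in order to improve confidence calibration. SMOTE pairs nearest neighbors, and \citet{sakho} show that with its default parameter it tends to copy the original instances as the sample grows.

\subsection{Reweighting and Moment Problems}

Enforcing moment constraints by reweighting is classical. It appears as information projection \citep{csiszar}, as survey calibration \citep{deville}, and as tilting of kernel density estimates \citep{hall}. \citet{wang} tilt synthetic data exponentially, and they secure feasibility by adjusting the target moments. The tilt used here is the same device. Our question is when the unadjusted moments can be attained by mixup, whose output lies on finitely many line segments.

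Two ideas come from the truncated moment problem; see \citet{didio}. A nonnegative polynomial with integral zero confines a measure to its zero set, and the theorem of \citet{ah} tells how many generic atoms make the moment map a submersion. Our lower bounds need such confinement on an open set of datasets. For extrapolating weights we obtain it by adapting the stationarity argument of \citet[Lemma 3.2]{bc}, which they trace to \AA dlandsvik and Nenashev. Their argument uses an irreducible group representation. Our points lie on a hypersurface, where that hypothesis fails, and we replace it with a count of monomials.

\section{LIMITS ON WHAT MIXUP CAN PRESERVE}\label{sec:limits}

\subsection{Mixup Schemes}

The dataset is $\cD=(D_1,\dots,D_n)$ with $n\ge2$. The instances $D_i=(X_i,L_i)\in\R^d\times[c]$ are independent copies of $(X,L)$, and $\pi_l=\Pr\{L=l\}>0$ for each category $l$. Let $n_l$ be the number of instances in category $l$. Fix $\epsilon_0,\epsilon_1\in[0,\infty)$ and put $\Omega=[-\epsilon_0,1+\epsilon_1]$. We call the weights \emph{convex} if $\Omega=[0,1]$ and \emph{extrapolating} otherwise.

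A \emph{scheme} assigns to each dataset, measurably, a law for $(I,J,W)\in[n]^2\times\Omega$. Its output is
\begin{equation}\label{eq:mix}
\tX=WX_I+(1-W)X_J,\qquad
\tL=\begin{cases}L_I&\text{if }W\ge1/2,\\ L_J&\text{if }W<1/2.\end{cases}
\end{equation}
The output is a \emph{copy} if $\tX\in\{X_1,\dots,X_n\}$. In the \emph{standard scheme} $\Pi_0$ with weight distribution $\nu$, the pair $(I,J)$ is uniform among pairs of distinct indices and $W\sim\nu$ is independent of everything else. This is the setting of the main result of \citet{lee}.

Let $\cP_s$ be the space of real polynomials of degree at most $s$ on $\R^d$, and let $N_s=\binom{d+s}{s}$ be its dimension. We fix $p\ge2$ and write $N=N_p$.

\begin{definition}
A law for $(I,J,W)$ is \emph{$p$-exact} at $\cD$ if
\begin{equation}\label{eq:exact}
\E\big[q(\tX)\I\{\tL=l\}\,\big|\,\cD\big]=\frac1n\sum_{i:L_i=l}q(X_i)
\qquad\text{for all }q\in\cP_p,\ l\in[c].
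\end{equation}
\end{definition}

As in \citet{lee}, preservation refers to the law from which synthetic instances are drawn. A finite synthetic sample still has sampling error. Proofs are collected in Appendix~\ref{app}.

\subsection{Schemes That Ignore the Data}\label{sec:indep}

The standard scheme preserves a nonzero variance if and only if $\E[W(1-W)]=0$ \citep[Lemma 1]{lee}. For convex weights this forces $W\in\{0,1\}$. For extrapolating weights it has the following consequences, the first of which is implicit in their Theorem 4 and the proof of their Lemma 7.

\begin{lemma}[Unavoidable Gaps]\label{lem:gaps}
Use the standard scheme with $\E[W(1-W)]=0$. Let $X$ be scalar, with variance $\sigma^2$ and finite fourth central moment $\mu_4$. Then
\begin{align*}
\E[\tX\mid\tL=l]-\E[X\mid L=l]&=\E\big[\min(W,1-W)^2\big]\,\big(\E[X]-\E[X\mid L=l]\big),\\
\E\big[(\tX-\E\tX)^4\big]-\mu_4&=\E\big[W^2(1-W)^2\big]\,(2\mu_4+6\sigma^4).
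\end{align*}
\end{lemma}

Each factor involving $W$ vanishes only if $W\in\{0,1\}$ almost surely. Pairing instances only within categories removes the first gap, but the second then appears in every category.

\subsection{Schemes That Use the Data}

A scheme that inspects the data escapes Lemma~\ref{lem:gaps}, but it needs enough instances. Define
\begin{equation}\label{eq:kappa}
\kappa=\max\Big\{1,\ N_{\lceil p/2\rceil}-\frac{N}{d+1}\Big\}.
\end{equation}
Among pairs with $d\ge2$ and $p\ge4$, we have $\kappa=1$ whenever $d\ge15$, and $\kappa>1$ for only finitely many pairs (Lemma~\ref{lem:kappa}).

\begin{theorem}[Forced Copying]\label{thm:lower}
Let $d\ge2$ and $c=1$. Assume one of the following:
\begin{enumerate}
\item The weights are convex and $n<N$.
\item $p\ge4$ and $n\le N/(d+1)-d-\kappa$.
\item $p\ge4$ and $n<N_2$.
\end{enumerate}
Then there is a nonempty open set $O\subset(\R^d)^n$ of datasets at which every $p$-exact law outputs a copy with probability one.

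Moreover, suppose a scheme satisfies only $\E[q(\tX)]=\E[q(X)]$, for all $q\in\cP_p$ and all populations with a bounded, compactly supported density. Then at almost every dataset in $O$ it outputs a copy with probability one.
\end{theorem}

Since $O$ is open, some populations with a density put their samples in $O$ with positive probability. Every nondegenerate Gaussian does.

\section{EXACTLY STRUCTURE-PRESERVING MIXUP}\label{sec:main}

\subsection{Tilted Mixup}

Let $\nu$ be a distribution without atoms whose support is $\Omega$. Any beta or EpBeta distribution qualifies, with no constraint on its shape parameters. Write $\E_0$ for expectation under $\Pi_0$ given $\cD$.

Call category $l$ \emph{determining} if the only $q\in\cP_p$ that satisfies
\begin{equation}\label{eq:det}
\begin{cases}
q(X_i)=0&\text{(convex weights)},\\
q(X_i)=0\text{ and }\nabla q(X_i)=0&\text{(extrapolating weights)}
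\end{cases}
\qquad\text{for all $i$ with }L_i=l
\end{equation}
is $q=0$. This is a rank condition that can be checked on the data. Define on $\cP_p$ the convex function
\begin{equation}\label{eq:phi}
\Phi_l(q)=\E_0\big[e^{q(\tX)}\I\{\tL=l\}\big]-\frac1n\sum_{i:L_i=l}q(X_i).
\end{equation}

\begin{lemma}[Existence of the Tilt]\label{lem:tilt}
If $l$ is determining, then $\Phi_l$ has a unique minimizer $q_l$.
\end{lemma}

\begin{definition}[Tilted Mixup]
For a determining category, let $\Pi_l$ be the measure with density $e^{q_l(\tX)}\I\{\tL=l\}$ with respect to $\Pi_0$. For any other category, let $\Pi_l$ put mass $1/n$ on each triple $(i,i,1)$ with $L_i=l$. \emph{Tilted mixup} draws $(I,J,W)$ from $\Pi=\sum_{l=1}^c\Pi_l$.
\end{definition}

Let $R(d,p)=\lceil N/(d+1)\rceil$, with the exceptions
\[
R(d,2)=d+1,\quad R(4,3)=8,\quad R(2,4)=6,\quad R(3,4)=10,\quad R(4,4)=15.
\]
Put $n_0=N$ for convex weights and $n_0=R(d,p)$ for extrapolating weights.

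\begin{theorem}[Exact Preservation]\label{thm:main}
Let $d\ge1$ and $p\ge2$.
\begin{enumerate}
\item At every dataset, $\Pi$ is a $p$-exact probability law. Hence, if $\E\|X\|^p<\infty$, then for every $l$ and every multi-index $\alpha$ with $|\alpha|\le p$,
\[
\Pr\{\tL=l\}=\pi_l\qquad\text{and}\qquad \E[\tX^\alpha\mid\tL=l]=\E[X^\alpha\mid L=l].
\]
\item Suppose $X$ has a density. Almost surely, every category with $n_l\ge n_0$ is determining, and $\Pi$ gives probability zero to copies carrying its label. Hence
\[
\Pr\{\tX\text{ is a copy}\}\le\sum_l\pi_l\Pr\{\mathrm{Bin}(n-1,\pi_l)\le n_0-2\}.
\]
\end{enumerate}
\end{theorem}

The last bound decays exponentially in $n$, and it is zero if $c=1$ and $n\ge n_0$. For $p=2$, part 1 gives the conclusions of Theorems 10 and 11 of \citet{lee} with $\delta=0$. For $p=4$ it adds conditional skewness and kurtosis. In general it preserves the normal equations for regressing one variable on polynomials of degree at most $p/2$ in the others.

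When all categories are determining, $\Pi$ and $\Pi_0$ have the same null sets, so all pairs remain in use, including those from different categories. With convex weights, the output obeys every convex constraint that the data obey.

Let $n^*$ be the least $n$ such that Lebesgue-almost every dataset of $n$ instances in one category admits a $p$-exact law that almost surely makes no copy.

\begin{corollary}[Sharp Thresholds]\label{cor:threshold}
Let $d\ge2$. For convex weights and $p\ge2$,
\[
n^*=\binom{d+p}{p}.
\]
For extrapolating weights and $p\ge4$,
\[
\frac{1}{d+1}\binom{d+p}{p}-d-\kappa<n^*\le R(d,p).
\]
In the latter case $n^*\sim\binom{d+p}{p}/(d+1)$ as $d+p\to\infty$, and $n^*=R(d,4)$ when $p=4$ and $d\in\{2,3,4\}$.
\end{corollary}

For instance, preserving all moments up to order four in $20$ variables takes exactly $10626$ instances with convex weights. With extrapolation it takes between $486$ and $506$, however small or large $\epsilon_0+\epsilon_1>0$ is.

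The restriction $p\ge4$ is needed. For cubic $q$, the expression $q(wx+(1-w)y)+q((1-w)x+wy)-q(x)-q(y)$ is a constant multiple of $w(1-w)$. So for $p\le3$ and extrapolating weights, two instances in a single category suffice.

\begin{algorithm}[t]
\caption{Tilted Mixup}
\textbf{Input}: dataset $\cD$, order $p$, weight distribution $\nu$\\
\textbf{Output}: a synthetic instance
\begin{algorithmic}[1]
\STATE Once per dataset, minimize \eqref{eq:phi} for each determining category.
\STATE Draw a category $l$ with probability $n_l/n$. If it is not determining, return one of its instances uniformly at random.
\STATE Otherwise, draw $(\tX,\tL)$ from the standard scheme until acceptance, accepting with probability proportional to $e^{q_l(\tX)}\I\{\tL=l\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Keeping the Weight Distribution}

Theorem~\ref{thm:main} rules out copies, but near the threshold the tilt may push $W$ close to $0$ or $1$. The next result shows that in large samples one can keep the weight distribution unchanged.

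\begin{theorem}[Arbitrary Weight Distribution]\label{thm:pairs}
Let $X$ have a density and $\E\|X\|^p<\infty$, and let $\nu$ be any distribution on $\Omega$. There is a constant $K<\infty$, depending only on $p$, $\nu$ and the population, such that almost surely, for all large $n$, there are pair probabilities $(P_{ij})_{i\ne j}$ with
\[
\frac{1}{K\,n(n-1)}\le P_{ij}\le\frac{K}{n(n-1)}
\]
for which drawing $(I,J)\sim P$ and, independently, $W\sim\nu$ is $p$-exact.

If $\nu$ has no atoms and has support $\Omega$, then almost surely, for all large $n$, tilted mixup also satisfies $\KL(\Pi\|\Pi_0)\le\log K$. In particular, $\Pi\{W\in A\}\le\log(2K)/\log(1/\nu(A))$ whenever $0<\nu(A)<1$.
\end{theorem}

Thus uniform weights, and even the constant weight $1/2$, can preserve conditional moments of any fixed order. Every event keeps at least a fraction $1/K$ of its probability under standard mixup. The pair probabilities offset the shrinkage by favoring outer instances, as a small case shows.

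\begin{example}
The data $-2,-1,0,1,2$ have variance $2$. The standard scheme with uniform weights gives variance $7/6$. Keep the uniform weights, but choose each of the pairs $\{-2,-1\}$, $\{1,2\}$ and $\{-2,2\}$ with probability $1/3$. The odd moments vanish and the variance is $\frac13(\frac73+\frac73+\frac43)=2$, so this law is $3$-exact.
\end{example}

The dependence of $K$ on the population is unavoidable. Suppose the weights are convex and $1-\eta\le\|X\|^2\le1$. Then $\|\tX\|^2\le1-W(1-W)\|X_I-X_J\|^2$, which forces $K\ge\E[W(1-W)]\,\E\|X_1-X_2\|^2/\eta$.

\paragraph{Choosing the Parameters.}
Use convex weights if the output must stay in the convex hull of the data, and a slightly larger interval if some categories are small. Then choose $p$ so that the rank condition \eqref{eq:det} holds in every category of interest. The added cost relative to EpBeta mixup is one convex minimization in $N$ variables per category, together with the rejection step.

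\section{CONCLUSION}

Mixup can preserve conditional moments of any fixed order exactly, without copying and without extrapolating. What extrapolation provides, for $p\ge4$, is a reduction of the required sample size by a factor asymptotic to $d+1$.

The threshold for extrapolating weights is determined here only up to an additive $d+O(1)$, and we do not know whether it always equals $R(d,p)$ for $p\ge4$. Our lower bounds concern a common weight for all coordinates, as in \eqref{eq:mix}. The results are theoretical, and the absence of copies is not a privacy guarantee.

\begin{thebibliography}{99}
\bibitem[Alexander and Hirschowitz(1995)]{ah} J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. \emph{J. Algebraic Geom.}, 4:201--222, 1995.
\bibitem[Blomenhofer and Casarotti(2023)]{bc} A. Taveira Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335, 2023.
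\bibitem[Bouniot et al.(2023)]{bouniot} Q. Bouniot, P. Mozharovskyi, and F. d'Alch\'e-Buc. Tailoring mixup to data for calibration. arXiv:2311.01434, 2023.
\bibitem[Chawla et al.(2002)]{chawla} N. V. Chawla, K. W. Bowyer, L. O. Hall, and W. P. Kegelmeyer. SMOTE: Synthetic minority over-sampling technique. \emph{J. Artif. Intell. Res.}, 16:321--357, 2002.
\bibitem[Csisz\'ar(1975)]{csiszar} I. Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.}, 3:146--158, 1975.
\bibitem[Deville and S\"arndal(1992)]{deville} J.-C. Deville and C.-E. S\"arndal. Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.}, 87:376--382, 1992.
\bibitem[di Dio and Schm\"udgen(2017)]{didio} P. J. di Dio and K. Schm\"udgen. The multidimensional truncated moment problem: Carath\'eodory numbers. arXiv:1703.01494, 2017.
\bibitem[Hall and Presnell(1999)]{hall} P. Hall and B. Presnell. Density estimation under constraints. \emph{J. Comput. Graph. Statist.}, 8:259--277, 1999.
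\bibitem[Halmos(1946)]{halmos} P. R. Halmos. The theory of unbiased estimation. \emph{Ann. Math. Statist.}, 17:34--43, 1946.
\bibitem[Hoeffding(1961)]{hoeffding} W. Hoeffding. The strong law of large numbers for $U$-statistics. Institute of Statistics Mimeo Series 302, University of North Carolina, 1961.
\bibitem[Lee et al.(2025)]{lee} C. Lee, J. Im, and J. H. T. Kim. A generalized theory of mixup for structure-preserving synthetic data. \emph{AISTATS}, 2025. arXiv:2503.02645.
\bibitem[Rockafellar(1970)]{rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem[Sakho et al.(2024)]{sakho} A. Sakho, E. Malherbe, and E. Scornet. Do we need rebalancing strategies? A theoretical and empirical study around SMOTE and its variants. arXiv:2402.03819, 2024.
\bibitem[Wang et al.(2023)]{wang} H. Wang, S. Sudalairaj, J. Henning, K. Greenewald, and A. Srivastava. Post-processing private synthetic data for improving utility on selected measures. arXiv:2305.15538, 2023.
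\bibitem[Zhang et al.(2018)]{zhang} H. Zhang, M. Cisse, Y. N. Dauphin, and D. Lopez-Paz. mixup: Beyond empirical risk minimization. \emph{ICLR}, 2018.
\end{thebibliography}

\appendix
\section{PROOFS}\label{app}

We repeatedly use the fact that a matrix whose entries are polynomials in some real parameters attains its maximal rank for almost all parameter values.

\subsection{Independent Conditions on a Hypersurface}

In this subsection $d\ge2$, $p\ge4$, $k=\lfloor p/2\rfloor$ and $\mu=N/(d+1)$. By \eqref{eq:kappa}, $\kappa\ge1$ and $N_{p-k}\le\mu+\kappa$.

\begin{lemma}\label{lem:kappa}
We have $\kappa=1$ if $d\ge15$, and $\kappa=1$ for all but finitely many $(d,p)$.
\end{lemma}
\begin{proof}
It suffices that the ratio $N/N_{p-k}=\prod_{i=p-k+1}^p(1+d/i)$ be at least $d+1$. Since $k/p\ge2/5$ and $(k-1)/p\ge1/5$, the ratio is at least $(1+d/p)^k\ge1+2d/5+d^2/25$. This is at least $d+1$ for $d\ge15$. For each fixed $d\ge2$, the ratio tends to $2^d>d+1$ as $p\to\infty$.
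\end{proof}

Let
\[
Y=\{y\in(0,\infty)^d:y_2=y_1^k\},
\]
with Lebesgue measure in the coordinates $(y_1,y_3,\dots,y_d)$. It is a group under coordinatewise multiplication, and its translations preserve null sets.

\begin{lemma}\label{lem:indep}
If $n\le\mu-d-\kappa$, then for almost every $(y^1,\dots,y^n)\in Y^n$ the $n(d+1)$ functionals $q\mapsto q(y^i)$ and $q\mapsto\partial_bq(y^i)$, for $i\in[n]$ and $b\in[d]$, are linearly independent on $\cP_p$.
\end{lemma}
\begin{proof}
Let $\Delta=\{\alpha\in\mathbb Z_{\ge0}^d:|\alpha|\le p\}$. Identify a functional on $\cP_p$ with the vector in $\R^\Delta$ of its values on the monomials. For an affine function $\lambda$ on $\R^d$ and $y\in Y$, put
\[
\varphi_{\lambda,y}=\big(\lambda(\alpha)y^\alpha\big)_{\alpha\in\Delta}.
\]
Since $x_b\partial_bx^\alpha=\alpha_bx^\alpha$, the value and the first derivatives at $y$ span the $(d+1)$-dimensional space $T_y=\{\varphi_{\lambda,y}:\lambda\text{ affine}\}$. For a tuple $\Gamma$ of points, let $U(\Gamma)=\sum_{y\in\Gamma}T_y$.

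The dimension of $U(\Gamma)$ is constant almost everywhere on each $Y^j$. Hence $\dim(T_y\cap U(\Gamma))$ equals a constant $a_j$ for almost all $(y,\Gamma)\in Y^{1+j}$, and $0=a_0\le a_1\le\dots\le d+1$. We must show that $a_{n-1}=0$.

Suppose not. The $d+2$ numbers $a_{n-1},\dots,a_{n+d}$ then lie in $\{1,\dots,d+1\}$, so
\begin{equation}\label{eq:stat}
a_j=a_{j+1}=:a\ge1\qquad\text{for some }j\le n+d-1.
\end{equation}

\emph{Step 1: a subspace common to almost all $U(\Gamma)$.}
For almost every $(y,y^1,\dots,y^{2j})$ and each $s\in[j]$, the intersections of $T_y$ with $U(y^s,\dots,y^{s+j-1})$ and with $U(y^{s+1},\dots,y^{s+j})$ both lie in $T_y\cap U(y^s,\dots,y^{s+j})$. All three spaces have dimension $a$, so they coincide. Chaining these equalities gives
\[
T_y\cap U(y^1,\dots,y^j)=T_y\cap U(y^{j+1},\dots,y^{2j}).
\]
By Fubini's theorem we can fix $y,y^1,\dots,y^j$ so that the left side has dimension $a$ and is contained in $U(\Gamma)$ for almost all $\Gamma\in Y^j$. Write it as $\{\varphi_{\lambda,y}:\lambda\in B\}$, where $B$ is an $a$-dimensional space of affine functions.

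For $g\in Y$, multiplying coordinate $\alpha$ of $\R^\Delta$ by $g^\alpha$ sends $\varphi_{\lambda,y}$ to $\varphi_{\lambda,gy}$ and $U(\Gamma)$ to $U(g\Gamma)$. Thus, for each $z\in Y$ and $\lambda\in B$, we have $\varphi_{\lambda,z}\in U(\Gamma)$ for almost all $\Gamma$. The space
\[
M=\operatorname{span}\{\varphi_{\lambda,z}:\lambda\in B,\ z\in Y\}
\]
is spanned by finitely many of these vectors. Therefore $M\subset U(\Gamma)$ for almost all $\Gamma\in Y^j$.

\emph{Step 2: $\dim M\le ja$.}
For almost every $(y^1,\dots,y^{j+1})$ and each $s\in[j]$, the space $M+U(y^1,\dots,y^{s-1})$ lies in $U((y^i)_{i\ne s})$. It therefore meets $T_{y^s}$ in dimension at most $a$. Adding $T_{y^1},\dots,T_{y^j}$ to $M$ one at a time, and using $M\subset U(y^1,\dots,y^j)$, we get
\[
\dim M+j(d+1-a)\le\dim U(y^1,\dots,y^j)\le j(d+1).
\]

\emph{Step 3: $\dim M\ge a(\mu-\kappa)$.}
Partition $\Delta$ into fibers according to the value of $(\alpha_1+k\alpha_2,\alpha_3,\dots,\alpha_d)$. On $Y$, monomials from the same fiber agree, and monomials from distinct fibers are linearly independent. Hence
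\[
\dim M=\sum_{F}\dim(B|_F),
\]
where $B|_F$ is the space of restrictions of $B$ to the fiber $F$.

Put $v=(k,-1,0,\dots,0)$. If $\alpha\in\Delta$ and $\alpha_1\ge k$, then $\alpha-v\in\Delta$. So each fiber is a progression $\alpha,\alpha+v,\dots$ that starts at its only element with $\alpha_1<k$. There are thus $N-N_{p-k}$ fibers. Those with at least two elements correspond to the exponents with $k\le\alpha_1<2k$, of which there are $N_{p-k}-N_{p-2k}$.

If $a=d+1$, then $\dim(B|_F)=\min(|F|,2)$. As $p-2k\le1$, this gives
\[
\dim M=N-N_{p-2k}\ge N-(d+1)\ge a(\mu-\kappa).
\]

If $a\le d$, the common zero set of $B$ is empty or is an affine subspace of dimension $d-a$. Such a subspace projects injectively onto some $d-a$ coordinates, so it contains at most $\binom{d-a+p}{p}$ points of $\Delta$. Every fiber not contained in it contributes at least one to $\dim M$. Thus
\[
\dim M\ge H(a):=N-N_{p-k}-\binom{d-a+p}{p}.
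\]
Since $p(d-1)\ge2d$, we have $N_{p-1}=Np/(d+p)\ge2\mu$. Therefore
\begin{align*}
H(1)&=N_{p-1}-N_{p-k}\ge\mu-\kappa,\\
H(d)&=N-N_{p-k}-1\ge d\mu-\kappa-1\ge d(\mu-\kappa).
\end{align*}
The function $H$ is concave on $\{1,\dots,d\}$, so $H(a)\ge a(\mu-\kappa)$ throughout.

Steps 2 and 3 give $j\ge\mu-\kappa\ge n+d$, which contradicts \eqref{eq:stat}.
\end{proof}

\subsection{Proofs for Sec.~\ref{sec:limits}}

\begin{proof}[Proof of Lemma~\ref{lem:gaps}]
Put $V=\min(W,1-W)$ and $T=W(1-W)=V(1-V)$. Since $\E T=0$, we have $\E V=\E V^2$. The output $(\tX,\tL)$ has the law of $(X_1+V(X_2-X_1),L_1)$, which gives the first identity. For the second, center $X$ and use $W^4+(1-W)^4=1-4T+2T^2$ to obtain
\[
\E\tX^4=\E[1-4T+2T^2]\,\mu_4+6\,\E[T^2]\,\sigma^4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call $q\in\cP_p$ a \emph{certificate} for $\mathbf x=(x^1,\dots,x^n)$ if $q(x^i)=0$ for all $i$ and
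\[
q(wx^i+(1-w)x^j)>0\qquad\text{for all }i\ne j,\ w\in\Omega\setminus\{0,1\}.
\]
Given a certificate, $q(\tX)\ge0$, with equality only for copies. A $p$-exact law has $\E[q(\tX)\mid\mathbf x]=0$, so it outputs a copy almost surely. It is thus enough for the first assertion to find certificates on an open set.

We use the following fact. If a matrix $A(\mathbf x)$ is continuous in $\mathbf x$ and has full row rank at $\mathbf y$, then the projection $\mathrm{Id}-A^\top(AA^\top)^{-1}A$ onto its kernel is continuous near $\mathbf y$. So any element of $\ker A(\mathbf y)$ extends to a continuous choice of elements of $\ker A(\mathbf x)$.

\emph{Case 1.}
Let $f(x)=d-\sum_{b}x_b^p$, and let $C$ be the closed ball of radius $1/2$ about $(1,\dots,1)$. The Hessian of $f$ is negative definite on $C$. The polynomial $f$ is irreducible, because its homogenization defines a smooth hypersurface in complex projective space of dimension $d\ge2$.

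Let $Z$ be the zero set of $f$ in the interior of $C$. Any $g\in\cP_p$ vanishing on $Z$ is a scalar multiple of $f$. Otherwise $f$ and $g$ would be coprime, and their resultant in $x_d$ would be a nonzero polynomial vanishing on a neighborhood of $(1,\dots,1)\in\R^{d-1}$.

The evaluations at points of $Z$ therefore span a space of dimension $N-1$. Since $n\le N-1$, we can choose $y^1,\dots,y^n\in Z$ with independent evaluations. By the fact above, for all $\mathbf x$ near $\mathbf y$ there is $q_{\mathbf x}\in\cP_p$ near $f$ that vanishes at every $x^i$. If $\mathbf x$ is close enough to $\mathbf y$, the $x^i$ are distinct points of $C$ and $q_{\mathbf x}$ is strictly concave on $C$. It is then a certificate for $\Omega=[0,1]$.

\emph{Case 2.}
Let $k=\lfloor p/2\rfloor\ge2$ and $f(x)=x_2-x_1^k$. Choose $\mathbf y\in Y^n$ as in Lemma~\ref{lem:indep}. We may require the first coordinates to be distinct, and so close to $1$ that $wy^i_1+(1-w)y^j_1>0$ for all $i,j$ and $w\in\Omega$.

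For $i\ne j$, the polynomial $h_{ij}(w)=f(wy^i+(1-w)y^j)$ vanishes at $0$ and $1$, and $h_{ij}''<0$ on $\Omega$. By the error formula for linear interpolation,
\[
h_{ij}(w)=w(1-w)r_{ij}(w),\qquad r_{ij}\ge\tfrac12\min_\Omega(-h_{ij}'')>0\ \text{ on }\Omega.
\]
The polynomial $f^2\in\cP_p$ vanishes together with its gradient at each $y^i$, and these conditions are independent. Hence for $\mathbf x$ near $\mathbf y$ there is $q_{\mathbf x}\in\cP_p$, continuous in $\mathbf x$ and with $q_{\mathbf y}=f^2$, that vanishes together with its gradient at each $x^i$. Its restriction to a line through two of the points has double zeros there:
\[
q_{\mathbf x}(wx^i+(1-w)x^j)=w^2(1-w)^2Q_{ij}(w;\mathbf x).
\]
The coefficients of the polynomial $Q_{ij}(\cdot\,;\mathbf x)$ are continuous in $\mathbf x$, and $Q_{ij}(\cdot\,;\mathbf y)=r_{ij}^2$ is positive on the compact set $\Omega$. So $q_{\mathbf x}$ is a certificate for all $\mathbf x$ near $\mathbf y$.

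\emph{Case 3.}
Case 1 in degree two gives, on an open set of datasets, a strictly concave quadratic vanishing at the data. On the line through two data points it vanishes only at those points. Its square is a certificate for every $\Omega$.

\emph{The second assertion.}
We use the classical polarization argument for completeness of order statistics \citep[cf.][]{halmos}. For $q\in\cP_p$, let $\bar h_q(\mathbf x)$ be the average of
\[
\E[q(\tX)\mid\mathbf x]-\frac1n\sum_iq(x^i)
\]
over all orderings of $\mathbf x$. This function is symmetric, measurable and locally bounded.

Take bounded boxes $A_1,\dots,A_n$ of positive volume, and apply the hypothesis to the density proportional to $\sum_it_i\I_{A_i}$ with all $t_i>0$. This gives a polynomial in $t$ that vanishes identically. Its coefficient of $t_1\cdots t_n$ is $n!\int_{A_1\times\dots\times A_n}\bar h_q$. Hence $\bar h_q=0$ almost everywhere, and by linearity one null set serves for all $q$.

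For $\mathbf x\in O$ outside this null set, take $q$ to be a certificate for $\mathbf x$. It is also a certificate for each reordering. So $\bar h_q(\mathbf x)$ is an average of nonnegative terms, all of which must vanish. In particular $\E[q(\tX)\mid\mathbf x]=0$, and the output is a copy.
\end{proof}

\subsection{Proofs for Sec.~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
The instances of a determining category affinely span $\R^d$, since otherwise the square of a nonzero affine function would satisfy \eqref{eq:det}. Let $S$ be the support of the measure $\Pi_0\{\tX\in\cdot\,,\ \tL=l\}$. It is compact, and it contains $wX_i+(1-w)X_j$ whenever $i\ne j$, $L_i=L_j=l$ and $w\in\Omega$. In particular it contains the instances of category $l$.

We claim that for $q\in\cP_p$,
\begin{equation}\label{eq:claim}
q\le0\text{ on }S\quad\text{and}\quad\sum_{i:L_i=l}q(X_i)\ge0\qquad\Longrightarrow\qquad q=0.
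\end{equation}
The two conditions force $q(X_i)=0$ whenever $L_i=l$, which settles the convex case. For extrapolating weights, the ordered pairs $(i,j)$ and $(j,i)$ together show that $S$ contains $X_i+t(X_j-X_i)$ for $-\max(\epsilon_0,\epsilon_1)\le t\le1$. Thus $q$ has an interior maximum on this segment at $t=0$, and $\nabla q(X_i)\cdot(X_j-X_i)=0$. These directions span $\R^d$, so $\nabla q(X_i)=0$. As $l$ is determining, $q=0$.

Now let $q\ne0$. By \eqref{eq:claim}, either $q$ is positive somewhere on $S$, or $\sum_{i:L_i=l}q(X_i)<0$. As $t\to\infty$, $\Phi_l(tq)$ grows exponentially in the first case and at least linearly in the second. The closed convex set $\{\Phi_l\le\Phi_l(0)\}$ therefore contains no ray from $0$ and is compact. Hence a minimizer exists.

By \eqref{eq:claim}, no nonzero $r\in\cP_p$ vanishes on $S$. The second derivative of $\Phi_l$ in direction $r$, which is $\E_0[r(\tX)^2e^{q(\tX)}\I\{\tL=l\}]$, is therefore positive. So the minimizer is unique.
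\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} For a determining category, the first-order condition at $q_l$ reads
\[
\E_0\big[r(\tX)e^{q_l(\tX)}\I\{\tL=l\}\big]=\frac1n\sum_{i:L_i=l}r(X_i)\qquad\text{for all }r\in\cP_p.
\]
This is \eqref{eq:exact} for $\Pi_l$. For other categories \eqref{eq:exact} holds by construction. Taking $r=1$ shows that $\Pi_l$ has mass $n_l/n$, so $\Pi$ has mass one. For fixed labels, $\Phi_l$ is jointly continuous in $q$ and the data, so its unique minimizer is measurable. Taking expectations over $\cD$ in \eqref{eq:exact} gives the population identities.

\emph{Part 2.} Given the labels, the $X_i$ are independent and have densities. The point evaluations span the dual of $\cP_p$, so the evaluation matrix at $N$ points is nonsingular for some choice of points, and hence for almost every choice. This shows that $n_l\ge N$ suffices for convex weights.

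For extrapolating weights we use the theorem of \citet{ah}. It states that vanishing together with the gradient at $m$ general points of $\mathbb C^d$ imposes $\min\{N,m(d+1)\}$ independent conditions on polynomials of degree at most $p\ge2$, except when $p=2$ and $2\le m\le d$, or
\[
(d,p,m)\in\{(4,3,7),\ (2,4,5),\ (3,4,9),\ (4,4,14)\}.
\]
For $m\ge R(d,p)$, some $N\times N$ minor of the matrix of conditions is therefore a nonzero polynomial in the points. It is nonzero at almost every real configuration, so $n_l\ge R(d,p)$ suffices.

Almost surely the $X_i$ are distinct. For each pair $i\ne j$, only finitely many weights then produce a copy. Since $\nu$ has no atoms, copies form a $\Pi_0$-null set, and hence a $\Pi_l$-null set for every determining $l$. The probability of a copy is thus at most
\[
\sum_l\E\Big[\frac{n_l}{n}\I\{n_l<n_0\}\Big]=\sum_l\Pr\{L_1=l,\ n_l<n_0\},
\]
which is the stated bound.
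\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
The upper bounds follow from Theorem~\ref{thm:main}, applied to an everywhere positive density. The lower bounds follow from cases 1 and 2 of Theorem~\ref{thm:lower}. For $d\ge2$ and $p\ge4$, $\kappa$ is bounded by Lemma~\ref{lem:kappa}, and $N/(d+1)^2\to\infty$ as $d+p\to\infty$. This gives the asymptotic formula. For $d\in\{2,3,4\}$ we have $R(d,4)=N_2$, so case 3 gives the exact values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Let $\mathcal Q$ be the finite-dimensional space of functions $q$ on $\R^d\times[c]$ with $q(\cdot,l)\in\cP_p$ for each $l$, equipped with any norm. Let $\psi_q(z,z')$ be the mean of $q(\tX,\tL)$ when the instances $z$ and $z'$ are mixed by \eqref{eq:mix} with $W\sim\nu$. It is linear in $q$ and continuous in $(z,z')$. Also $\psi_q(D_1,D_2)$ is integrable, and $\psi_q(z,z)=q(z)$.

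For $K\ge1$, put $\rho_K(t)=\max(Kt,t/K)$ and
\[
G_K(q)=\E\,\rho_K\big(\psi_q(D_1,D_2)\big)-\E\,q(D_1).
\]
This function is convex and continuous in $q$, and nondecreasing in $K$.

\emph{Step 1: choice of $K$.}
Fix $q\ne0$. If $\psi_q(D_1,D_2)>0$ with positive probability, then $G_K(q)\to\infty$ as $K\to\infty$. Otherwise, continuity gives $\psi_q(z,z')\le0$ for all $z,z'$ in the support of the population. Taking $z=z'$ shows that $q(D_1)\le0$ almost surely. Each category has positive probability and a density, so $q(D_1)$ is not almost surely zero. Hence $G_K(q)\to-\E q(D_1)>0$.

The increasing open sets $\{G_K>0\}$ thus cover the unit sphere of $\mathcal Q$. By compactness, there is a $K$ such that $G_K$ has a positive minimum on the sphere.

\emph{Step 2: passage to the sample.}
Put
\[
\hat G_n(q)=\frac{1}{n(n-1)}\sum_{i\ne j}\rho_K\big(\psi_q(D_i,D_j)\big)-\frac1n\sum_iq(D_i).
\]
The strong law for $U$-statistics with integrable kernel \citep{hoeffding} shows that, almost surely, $\hat G_n\to G_K$ on a countable dense subset of $\mathcal Q$. Finite convex functions that converge to finite limits on a dense set converge uniformly on compact sets \citep[Theorem 10.8]{rock}. So for all large $n$, $\hat G_n$ is positive on the sphere. By positive homogeneity, $\hat G_n\ge0$ on $\mathcal Q$.

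\emph{Step 3: separation.}
The linear functionals
\[
q\mapsto\frac{1}{n(n-1)}\sum_{i\ne j}b_{ij}\,\psi_q(D_i,D_j),\qquad b_{ij}\in[1/K,K],
\]
form a compact convex set whose support function is the first term of $\hat G_n$. Since $\hat G_n\ge0$, the separation theorem shows that this set contains $q\mapsto n^{-1}\sum_iq(D_i)$. Take the corresponding $b_{ij}$ and put $P_{ij}=b_{ij}/(n(n-1))$. The choice $q=1$ gives $\sum_{i\ne j}P_{ij}=1$, and general $q$ gives \eqref{eq:exact}.

\emph{Step 4: tilted mixup.}
Let $\Pi'$ be the law just constructed. Almost surely, all categories are determining for large $n$. Then $\log(d\Pi/d\Pi_0)=q_{\tL}(\tX)$, which has the same mean under the two $p$-exact laws $\Pi$ and $\Pi'$. This gives the Pythagorean identity of \citet{csiszar}, and hence
\[
\KL(\Pi\|\Pi_0)=\KL(\Pi'\|\Pi_0)-\KL(\Pi'\|\Pi)\le\log K.
\]
Finally, the data-processing inequality for the event $\{W\in A\}$ gives
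\[
\KL(\Pi\|\Pi_0)\ge\Pi\{W\in A\}\log\frac1{\nu(A)}-\log2,
\]
which proves the last claim.
\end{proof}

\end{document}
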